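\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Four-Thirds Law for Myopic Charging of Plug-In Electric Vehicles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A myopic charging policy sees only the time of day, the present base load, and the batteries that are plugged in. Li, Cui, Negi, Franchetti and Ili\'c showed that one such policy, a max-weight rule with cost weight $\beta$, brings the long-run mean-square load within $O(NT/\beta)$ of the day-ahead optimum, for $N$ vehicles and $T$ slots per day. We determine how far this guarantee can be improved, for identical chargers and base loads in $[0,H]$. Let $\Gamma(x)=\min\{Nx,N^{2/3}x^{4/3},N^2x^2\}$. With zero offsets, the gap of the rule is $O(\Gamma(T/\beta))$ on every input that is feasible day by day. Our main result is a matching lower bound for all deterministic myopic policies. Suppose that $N\ge2$, $T\ge4$, $H\ge\max\{N,16\}$, and each battery initially lacks $T$ units of energy. A policy that keeps the total missing energy at most $NQ$ then has gap $\Omega(\Gamma(HT/Q))$ on some strictly feasible input. In particular, if $H=\Theta(N)$ and $5\le Q/T\le N^3$, the best worst-case gap in this class is $\Theta(N^2(T/Q)^{4/3})$, and the max-weight rule attains it.
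\end{abstract}

\section*{Nomenclature}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$\beta,\ C_i\quad$}]
\item[$A_i(n)$] Energy used by vehicle $i$ in slot $n$.
\item[$E(D)$] Average excess cost over the first $D$ days.
\item[$f^\star(d)$] Day-ahead optimal cost of day $d$.
\item[$H$] Upper limit on the base load.
\item[$L(n)$] Total load in slot $n$.
\item[$N$] Fleet size.
\item[$P_i(n)$] Power drawn by vehicle $i$ in slot $n$.
\item[$Q$] Queue budget per vehicle.
\item[$S(n)$] Base load in slot $n$.
\item[$T$] Slots per day.
\item[$U_i(n)$] Energy missing from battery $i$ after slot $n$.
\item[$\beta,\ C_i$] Cost weight and offsets of the max-weight rule.
\item[$\chi_i(n)$] One if vehicle $i$ is plugged in, zero otherwise.
\end{IEEEdescription}

\section{Introduction}

\IEEEPARstart{A}{fleet} of plug-in electric vehicles (PEVs) can overload a distribution feeder if it charges at the wrong time \cite{clement}. A common remedy is to schedule the charging so that the total load is as flat as possible \cite{sortomme}. The flattest schedule depends on future base loads and trips, which the utility does not know.

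Li, Cui, Negi, Franchetti and Ili\'c \cite{li} proposed a \emph{myopic} rule that needs no forecast. It treats the energy missing from each battery as a queue. In each slot it maximizes the queue-weighted charging power minus $\beta$ times the squared load. They proved that its long-run cost exceeds the day-ahead optimum by $O(NT/\beta)$, with average queues that grow linearly in $\beta$. They noted that this bound is not tight in general, and suggested sharpening it under probabilistic models. Two questions remain in their distribution-free setting. What is the true gap of the rule? Can another myopic rule do better with the same queues?

This paper answers both up to absolute constants, for identical chargers and base loads in $[0,H]$. The answers are given by the function
\begin{equation}
\Gamma(x)=\min\{Nx,\ N^{2/3}x^{4/3},\ N^2x^2\}.
\end{equation}
We first show that the rule, with zero offsets, has gap $O(\Gamma(T/\beta))$ whenever each day's energy use can be recharged within that day. The first term of $\Gamma$ is the order found in \cite{li}. The other two improve on it once $\beta>T/N$.

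The main contribution is a converse for \emph{every deterministic myopic policy}. Such a policy may be centralized, may treat vehicles differently, and may be a discontinuous or non-monotone function of what it sees. Take $N\ge2$, $T\ge4$, $H\ge\max\{N,16\}$ and initial queues equal to $T$. If the policy keeps the total queue at most $NQ$, we construct a strictly feasible input on which its gap is $\Omega(\Gamma(HT/Q))$. For $Q\ge5T$, the rule of \cite{li} is therefore \emph{order-optimal in this class}, jointly in $N$, $T$, $H$ and $Q$. When $H$ is proportional to $N$, the optimal gap decays as $Q^{-4/3}$ until $Q$ reaches $N^3T$.

The analysis in \cite{li} uses the drift-plus-penalty method, for which Neely \cite{neely10} proved a gap of order $1/\beta$ against look-ahead benchmarks on arbitrary sample paths. For stationary random inputs, the optimal cost--delay trade-off follows the square-root law of Berry and Gallager \cite{berry}, which Neely extended to many users \cite{neely07}. Liang and Modiano \cite{liang} proved adversarial lower bounds for causal policies. For a fixed look-ahead window, their bound is a constant on total regret plus backlog, so it gives no positive long-run gap. They also gave a tracking policy with bounded regret when the set of possible events is finite. That policy stores past optimal actions and is not myopic. Competitive charging with deadlines is studied in \cite{tang}, and the effect of limited memory on throughput in \cite{xu}. We know of no earlier result that determines the worst-case gap of the rule in \cite{li}, or of the myopic class.

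The closest technique comes from the variable-processor cup game \cite{kw}. Kuszmaul and Narayanan \cite{kn} split groups of equally full cups and measure progress by a sum of squares, in a process related to the game in \cite{disks}. We borrow that argument. They also use a sum of pairwise distances as a potential. The same sum, known in statistics as the clustered lasso penalty \cite{she}, enters our Lyapunov function through a convex conjugate. The cup game has no service cost. The main new step here is to confine an arbitrary myopic policy between two barriers at which the splitting can be turned into excess cost.

Section \ref{sec:model} gives the model and Section \ref{sec:main} states the results. Section \ref{sec:case} works through an explicit example, and Section \ref{sec:concl} concludes. The proofs are in the appendices.

\section{Assumptions and Modeling}
\label{sec:model}

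We use the model of \cite{li}, restricted to identical chargers and nonnegative net base load.

\subsection{Battery State Model}

The slot length, the charging efficiency and the maximum charging power are normalized to one. An \emph{input} specifies $S(n)\in[0,H]$, $\chi_i(n)\in\{0,1\}$ and $A_i(n)\ge0$ for every slot, with $A_i(n)=0$ whenever $\chi_i(n)=1$. The queues and the powers satisfy
\begin{gather}
U_i(n)=U_i(n-1)-P_i(n)+A_i(n),\\
0\le P_i(n)\le\min\{\chi_i(n),U_i(n-1)\}. \label{eq:power}
\end{gather}
The total load is $L(n)=S(n)+\sum_iP_i(n)$. Day $d$ consists of slots $(d-1)T+1,\dots,dT$. An input is \emph{$\varepsilon$-feasible} if, for all $i$ and $d$,
\begin{equation}
\sum_{n\in\text{day }d}A_i(n)+\varepsilon T\le\sum_{n\in\text{day }d}\chi_i(n). \label{eq:feas}
\end{equation}
For $\varepsilon>0$ this is the strict feasibility assumed in \cite{li}.

\subsection{Day-Ahead Benchmark}

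Let $f^\star(d)$ be the minimum of
\[
\frac1T\sum_{n\in\text{day }d}\Big(S(n)+\sum_iP^\star_i(n)\Big)^2
\]
over schedules with $0\le P_i^\star(n)\le\chi_i(n)$ that give each PEV exactly the energy it uses on day $d$. The benchmark's own queues return to their initial values each day. If these values are at least $T$, it also satisfies (\ref{eq:power}). For smaller initial queues, omitting that constraint only makes the benchmark harder to match.

The average excess cost of a policy is
\begin{equation}
E(D)=\frac1{DT}\sum_{n=1}^{DT}L(n)^2-\frac1D\sum_{d=1}^Df^\star(d),
\end{equation}
and its \emph{gap} is $\limsup_{D\to\infty}E(D)$. With bounded queues, the mean loads of the policy and the benchmark differ by $O(1/D)$. The gap is then also the excess long-run load variance.

\subsection{Myopic PEV Charging}

A policy is \emph{myopic} if $P(n)$ is a deterministic function of the time of day, the base load $S(n)$, the set of plugged-in PEVs, and their queues $U_i(n-1)$. This function is defined for all nonnegative queues and respects (\ref{eq:power}). It is otherwise arbitrary.

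The \emph{max-weight rule} of \cite{li} maximizes
\begin{equation}
\sum_i\big(U_i(n-1)+C_i\big)P_i-\beta\Big(S(n)+\sum_iP_i\Big)^2 \label{eq:mw}
\end{equation}
subject to (\ref{eq:power}). It is myopic when ties are broken by a fixed function of the same data. In \cite{li} it is implemented by bisection on a broadcast reference. As in the analysis there, we take the rule to be an exact maximizer of (\ref{eq:mw}), which may give fractional power to marginal vehicles.

\section{Limits of Myopic PEV Charging}
\label{sec:main}

\subsection{Performance Guarantees}

We begin by sharpening \cite[Theorem 3]{li}.

\begin{theorem}
\label{thm:upper}
Let $\beta>0$, $0\le C_i\le C$ and $x=(T+1+C)/\beta$. On every $0$-feasible input, with any initial queues and any tie-breaking, the max-weight rule has gap at most
\begin{equation}
\min\Big\{2Nx,\ \tfrac34N^{2/3}x^{4/3},\ \tfrac14N^2x^2\Big\}. \label{eq:upper}
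\end{equation}
Moreover, for all $i$ and $n$,
\begin{equation}
U_i(n)\le\max\{U_i(0),\,2\beta(H+N)+T+1\}+T. \label{eq:queue}
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:upper}.
\end{IEEEproof}

For comparison, the cost bound of \cite{li} lies between $Nx/2$ and $Nx$ when $C_i=C$ and $A_i(n)\le1$. Its queue bound is on the time average and grows as $1/\varepsilon$.

\subsection{A Lower Bound for All Myopic Policies}

The next theorem is our main result.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $N\ge2$, $T\ge4$, $H\ge\max\{N,16\}$, and $U_i(0)=T$ for all $i$. Suppose that a deterministic myopic policy keeps $\sum_iU_i(n)\le NQ$ for all $n\ge0$ on every $\frac1{14}$-feasible input. Then there is a $\frac1{14}$-feasible input, with $A_i(n)\le1$, on which
\begin{equation}
\liminf_{D\to\infty}E(D)\ge c\,\Gamma(HT/Q).
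\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:lower}.
\end{IEEEproof}

Together, the two theorems give the whole trade-off.

\begin{theorem}
\label{thm:tight}
Let $N$, $T$, $H$ and $U_i(0)$ be as in Theorem \ref{thm:lower}. Fix $0\le\varepsilon\le\frac1{14}$, and take worst cases over $\varepsilon$-feasible inputs. The following hold with absolute constants.
\begin{enumerate}
\item For $\beta\ge T/H$, the max-weight rule with $C_i=0$ and myopic tie-breaking has worst-case gap $\Theta(\Gamma(T/\beta))$.
\item For $Q\ge5T$, the best worst-case gap of a deterministic myopic policy that keeps every $U_i(n)\le Q$ is $\Theta(\Gamma(HT/Q))$. The max-weight rule with $C_i=0$ and $\beta=Q/(8H)$ attains this order.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:tight}.
\end{IEEEproof}

\subsection{Discussions on the Bounds}
\label{sec:disc}

\subsubsection{Battery Size}
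The budget $Q$ can be read as the battery capacity. Suppose that the base load scales with the fleet, so that $H=\Theta(N)$, and let $q=Q/T$. The optimal gap is then of order
\[
\begin{cases}
N^2q^{-4/3}, & 5\le q\le N^3,\\
N^4q^{-2}, & q\ge N^3.
\end{cases}
\]
At the same $\beta$, the bound of \cite{li} is of order $N^2/q$. No finite capacity gives a myopic policy zero worst-case gap.

\subsubsection{Intuition behind the Exponent}
The following account is informal. Let $x=T/\beta$. Trips can spread a fleet with equal queues over $w$ levels, spaced about $T$ apart, in about $w^3$ days. The rule then values energy differently for different vehicles, by about $wx$. Bringing the levels back together costs it about $TNw^2x$, or $Nx/w$ for each slot spent spreading. However, a price difference of $wx$ yields only about $(wx)^2$ per slot, since the cost is quadratic. The two rates agree at $w^3=N/x$, where both equal $N^{2/3}x^{4/3}$. The limits $1\le w\le N$ give the other two terms of $\Gamma$.

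\subsubsection{Forecasts, Average Queues and Memory}
Theorem \ref{thm:lower} still holds if the policy knows the current day's base loads and plug-in times in advance. Two further extensions hold if ``$\frac1{14}$-feasible'' is replaced by ``$0$-feasible'' in both places. First, the budget need only bound the long-run average of $\sum_iU_i(n)$. Second, the policy may remember its observations from the last $MT$ slots, in which case $c$ becomes $c/(M+1)$. These claims are proved at the end of Appendix \ref{app:lower}.

\subsubsection{Scope}
The lower bound does not cover randomized policies, policies with unlimited memory, or policies that read the queues of absent vehicles. Its inputs are adversarial and are not meant to describe typical driving. The constant $c$ is very small and has not been optimized.

\section{Case Study}
\label{sec:case}

For the max-weight rule itself, a simple $0$-feasible input shows the exponent $4/3$ with a moderate constant.

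\subsection{Setup}

Let $w\ge2$ be an integer, let $2w$ divide $N$, and let $T=2\tau$ be even. Take $C_i=0$, and choose $\beta$ so that $\xi:=\tau/\beta=2N/w^3$. PEVs with equal queues share power equally. A PEV has \emph{height} $h$ if its queue at the start of a day is $U^0+h\tau/2$. We take $U^0$, and then $H$, large enough that all queues below exceed $T$ and all base loads lie in $[0,H]$. Initially there are $N/(2w)$ PEVs at each of the heights $\pm1,\dots,\pm w$.

Each day, some $m$ PEVs of a common height $h$ are plugged in for the first $\tau$ slots. When their common queue is $U$, the base load is $U/(2\beta)-m/2$. By (\ref{eq:mw}), each draws power $1/2$ and the total load is $U/(2\beta)$. Its mean over these slots is $\ell_0+h\xi/4$, where $\ell_0$ does not depend on $h$ or $m$.

In each remaining slot, PEV $i$ of this set uses $(1+e_i)/2$ units, where $|e_i|\le1$. Its height thus changes by $e_i$. The benchmark may charge it at power $(1+e_i)/2$. With $Z=\sum_ie_i/2$, the total excess cost of the day is at least
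\begin{equation}
\tau\big[-2(\ell_0+h\xi/4)Z-Z^2\big]. \label{eq:case}
\end{equation}

\subsection{A Cycle of $4w-1$ Days}

First lower the top group from $w$ to $w-1$ in $w$ equal daily steps. Raise the bottom group from $-w$ to $1-w$ in the same way. On these $2w$ days $|Z|=N/(4w^2)$. The terms with $\ell_0$ cancel, and (\ref{eq:case}) sums to
\[
\tau\Big[\frac{N\xi}4\Big(1-\frac{w-1}{2w^2}\Big)-\frac{N^2}{8w^3}\Big]\ge\frac5{32}\tau N\xi .
\]

To \emph{split} a height, plug in all PEVs at that height, and give half of them $e_i=1$ and half $e_i=-1$. Then (\ref{eq:case}) is zero. Split the heights $w-1,\dots,1$, then $1-w,\dots,-1$, and finally $0$. Each holds $N/w$ PEVs when it is split. After these $2w-1$ days, the initial configuration is restored up to relabeling.

Repeating the cycle gives a gap of at least
\[
\frac{5N\xi}{256w}\ge\frac1{163}\,N^{2/3}(T/\beta)^{4/3}.
\]
For large $T$, this is within a factor of about $122$ of (\ref{eq:upper}), for every $w$. The bound of \cite{li} exceeds (\ref{eq:upper}) by a factor of order $w$.

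\section{Conclusion}
\label{sec:concl}

Under the assumptions of Theorem \ref{thm:tight}, we have determined the worst-case trade-off between load variance and queue length for deterministic myopic charging, up to absolute constants. The guarantee of \cite{li} improves from order $NT/\beta$ to order $\Gamma(T/\beta)$, and no other rule in this class improves it further with the same queues. The sharp constants, unequal chargers and randomized policies are not settled here.

\appendices

\section{Proof of Theorem \ref{thm:upper}}
\label{app:upper}

\subsection{Cost}

Fix $\rho\ge0$. For $y\in\mathbb R^N$, define the Lyapunov function
\[
\Phi(y)=\max_{\lambda\in\mathbb R^N}\Big\{\lambda\cdot y-\tfrac12\|\lambda\|^2-\rho\sum_{i<j}|\lambda_i-\lambda_j|\Big\}.
\]
Taking $\lambda=0$ shows that $\Phi\ge0$. If $\lambda$ is the maximizer at $y$, then for every $y'$,
\begin{equation}
\Phi(y)-\Phi(y')\le\lambda\cdot(y-y'). \label{eq:convex}
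\end{equation}
Let $B=\max\{xm-\rho m^2:m=0,1,\dots,N\}$. The following lemma bounds the contribution of one slot.

\begin{lemma}
\label{lem:slot}
Let $\lambda$ be the maximizer at $y$, let $L\in\mathbb R$, and let $z\in[-1,1]^N$. Suppose that $y_i\le2L+x$ whenever $z_i>0$, and $y_i\ge2L-x$ whenever $z_i<0$. Then, with $Z=\sum_iz_i$,
\[
\lambda\cdot z-2LZ-Z^2\le\rho^2N^2/4+2B .
\]
\end{lemma}
\begin{IEEEproof}
Let $\mathrm{Sgn}$ denote the subdifferential of the absolute value. Optimality of $\lambda$ gives
\[
y_i=\lambda_i+\rho\sum_j\sigma_{ij},\qquad \sigma_{ij}=-\sigma_{ji}\in\mathrm{Sgn}(\lambda_i-\lambda_j).
\]
Let $\zeta$ minimize $\frac12(\zeta-2L)^2+\rho\sum_j|\zeta-\lambda_j|$. Then
\[
2L=\zeta+\rho\sum_j\sigma_j,\qquad\sigma_j\in\mathrm{Sgn}(\zeta-\lambda_j),
\]
so $|\zeta-2L|\le\rho N$.

Let $I=\{i:z_i>0,\ \lambda_i>\zeta\}$. For $i\in I$ and $j\notin I$, monotonicity of $\mathrm{Sgn}$ gives $\sigma_{ij}\ge\sigma_j$. For $j\in I$ we have $\sigma_j=-1$, and $\sum_{i,j\in I}\sigma_{ij}=0$ by antisymmetry. Hence
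\[
x|I|\ge\sum_{i\in I}(y_i-2L)\ge\sum_{i\in I}(\lambda_i-\zeta)+\rho|I|^2 .
\]
It follows that $\sum_{i\in I}(\lambda_i-\zeta)z_i\le B$. Reversing signs gives the same bound for $\{i:z_i<0,\ \lambda_i<\zeta\}$. All other terms $(\lambda_i-\zeta)z_i$ are nonpositive, so $\lambda\cdot z\le\zeta Z+2B$. Finally, $(\zeta-2L)Z-Z^2\le(\zeta-2L)^2/4\le\rho^2N^2/4$.
\end{IEEEproof}

Fix a day $d$ and an optimal benchmark schedule $P^\star$. Put $z(n)=P^\star(n)-P(n)$, $Z(n)=\sum_iz_i(n)$ and $y^d_i=(U_i(dT)+C_i)/\beta$. Then $\beta(y^d-y^{d-1})$ is the sum of $z(n)$ over the day.

We check the hypothesis of Lemma \ref{lem:slot} for $y^d$, $L(n)$ and $z(n)$. The derivative of (\ref{eq:mw}) in $P_i$ is $U_i(n-1)+C_i-2\beta L(n)$. If $z_i(n)<0$, then $P_i(n)>0$, so the derivative is nonnegative. If $z_i(n)>0$, then $P_i(n)<\chi_i(n)=1$. In that case either the derivative is nonpositive or $U_i(n-1)=P_i(n)<1$. Since $L(n)\ge0$, both alternatives give
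\[
U_i(n-1)+C_i\le2\beta L(n)+1+C.
\]
By (\ref{eq:power}) and (\ref{eq:feas}), $|U_i(dT)-U_i(n-1)|\le T$. The hypothesis follows.

The excess cost of slot $n$ is $-2L(n)Z(n)-Z(n)^2$. Summing Lemma \ref{lem:slot} over the day and using (\ref{eq:convex}) gives
\begin{multline*}
\sum_{n\in\text{day }d}L(n)^2-Tf^\star(d)+\beta\big(\Phi(y^d)-\Phi(y^{d-1})\big)\\
\le T(\rho^2N^2/4+2B).
\end{multline*}
Since $\Phi\ge0$, summing over days shows that the gap is at most $\rho^2N^2/4+2B$, for every $\rho\ge0$. For $\rho=0$ we have $B=Nx$. For $\rho=(x/N)^{2/3}$ we use $B\le x^2/(4\rho)$. For $\rho=x$ we have $B=0$, because $m$ is an integer. These choices give the three terms of (\ref{eq:upper}).

\subsection{Stability}

Let $\bar U=2\beta(H+N)+1$. A plugged-in PEV whose queue exceeds $\bar U$ has a positive derivative in (\ref{eq:mw}), so it draws full power. If $U_i(n-1)>\bar U$ in every slot of a day, then by (\ref{eq:feas}) its queue does not increase over that day. Otherwise it ends the day at most at $\bar U+T$. By induction, end-of-day queues are at most $\max\{U_i(0),\bar U+T\}$. A queue grows by at most $T$ within a day, which proves (\ref{eq:queue}). \hfill$\blacksquare$

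\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

Fix the policy. We build the input day by day, using the policy's responses. Since the policy is deterministic, the result is a fixed input. We write $\Sigma v$ for the sum of the entries of a vector $v$.

\subsection{The Days Used}

Let $\tau=\lfloor T/4\rfloor\ge T/7$. The \emph{state} is the vector $u=U/\tau$ at the start of a day. Every day has three blocks.

\emph{Block 1.} For $\tau$ slots, the base load is a chosen $S\in[0,H]$ and a chosen set $G$ is plugged in. Let $p_i\le\min\{1,u_i\}$ be the mean power of PEV $i$, and let $\ell=S+\Sigma p$. Since the policy is myopic,
\begin{equation}
p\text{ depends only on }S,\ G\text{ and }(u_i)_{i\in G}. \label{eq:local}
\end{equation}
This is the only use of myopia. We then choose $z_i\in[-p_i,1-p_i]$ for $i\in G$, and set $z_i=0$ for $i\notin G$.

\emph{Block 2.} For $\tau$ slots, the base load is $H$ and all PEVs are plugged in. Let $p'_i$ be the mean powers and let $\ell'=H+\Sigma p'$. PEV $i$ \emph{slips} if $p'_i>1/2$. Set $z'_i=-1/2$ if it slips, and $z'_i=0$ otherwise.

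\emph{Block 3.} In the remaining slots, the base load is zero and no PEV is plugged in. PEV $i$ uses $\tau(p_i+z_i+p'_i+z'_i)$ units, spread evenly.

The next state is $u+z+z'$. Since $0\le p'_i+z'_i\le1/2$, the day satisfies (\ref{eq:feas}) with slack at least $\tau/2\ge T/14$. Providing this slack is the only purpose of Block 2. Block 3 has at least $2\tau$ slots, so $A_i(n)\le1$.

Let $Z=\Sigma z$ and $Z'=\Sigma z'$. For a reference load $\nu$, define the \emph{$\nu$-gains} of the first two blocks as
\[
g_\nu=2(\nu-\ell)Z-Z^2,\qquad g'_\nu=2(\nu-\ell')Z'-Z'^2 .
\]
The benchmark may use the constant powers $p+z$ and $p'+z'$. By convexity, the policy pays at least $\tau(\ell^2+\ell'^2)$. Therefore
\begin{equation}
\frac1\tau\Big(\sum_{n\in\text{day }d}L(n)^2-Tf^\star(d)\Big)\ge g_\nu+g'_\nu-2\nu(Z+Z'). \label{eq:day}
\end{equation}
A change of reference gives
\begin{equation}
g_\mu=g_\nu+2(\mu-\nu)Z. \label{eq:shift}
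\end{equation}
On a day with $F$ slips, $Z'=-F/2$ and $\ell'\ge H+F/2$. Thus
\begin{equation}
g'_\mu\ge HF/4\quad\text{whenever }\mu\le3H/4. \label{eq:slip}
\end{equation}

\subsection{Parameters}

Put $X=H\tau/Q$. The initial queues force $Q\ge T$, so $HT/(7Q)\le X\le H$. Let $s=1/6$ and $c_0=10^{-4}$, and define
\begin{gather*}
w=\max\big\{1,\lfloor\min\{(N/X)^{1/3},N/4\}\rfloor\big\},\qquad\delta=c_0wX,\\
k=\lceil\min\{\delta/2,N/64\}\rceil,\qquad r=\lceil1/\delta\rceil,\\
\kappa=\frac X{4N},\qquad\alpha=\frac{s\delta}{4w},\qquad\gamma=\frac{s\delta\min\{\delta,N\}}{512}.
\end{gather*}
If $w\ge2$, then $w^3X\le N$, and so $\delta\le c_0N/w^2$. Treating $w=1$ separately, we obtain in all cases
\begin{equation}
w^2X\le H,\qquad\delta\le c_0H,\qquad2w-1\le N/2, \label{eq:par1}
\end{equation}
and $N/w^2\ge\min\{\delta,N\}$.

If $\delta\ge1$, then $r=1$ and $k\le\delta$. If $\delta<1$, then $k=1$ and $\delta/2\le1/r\le\delta$. In both cases $k/r\ge\min\{\delta,N\}/64$. It follows that
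\begin{equation}
2\gamma(r+1)\le\frac{ks\delta}2,\quad2\gamma\le\frac{\alpha N}{16w},\quad8(k-1)<\frac N8. \label{eq:par2}
\end{equation}

\subsection{Barriers and Splitting}

A \emph{plan} from a given state is a sequence of choices $(S,G,z)$ for Block 1, worked out as if no slips occurred. Its $\nu$-gain is the sum of its values $g_\nu$, and its \emph{displacement} is the sum of its values $Z$.

An \emph{upward $\nu$-plan} is a plan of at most $r+1$ days with three properties.
\begin{itemize}
\item[(a)] Overall it raises exactly $k$ coordinates, each by $s$ or $3s$, and leaves the others unchanged.
\item[(b)] Its $\nu$-gain is at least $-5ks\delta$.
\item[(c)] If it lasts more than one day, then $\delta<1$ and $G$ is the same single PEV throughout. Each proper prefix then has $\nu$-gain at least $-4s$ and displacement in $[-s,s]$.
\end{itemize}
A \emph{downward $\nu$-plan} lowers the $k$ coordinates instead.

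The next lemma shows that a state with no upward plan determines a barrier. Any $2k-1$ PEVs on this barrier can be used for a downward plan, wherever the other PEVs are.

\begin{lemma}
\label{lem:barrier}
Let $\nu\in[H/4,7H/8]$, and suppose that there is no upward $\nu$-plan from the state $v$. Then there are levels $b_i\in\{v_i,v_i+s\}$ with the following property. From any state that agrees with $b$ on a set of $2k-1$ PEVs, some downward $\nu$-plan lowers $k$ of those PEVs by exactly $s$. The same holds with the directions exchanged and levels $a_i\in\{v_i,v_i-s\}$.
\end{lemma}
\begin{IEEEproof}
\emph{Case $\delta\ge1$.} Take $b=v$. Given a set $G$ of $2k-1$ PEVs, use $S=\nu-k$, which lies in $[0,H]$ by (\ref{eq:par1}). Then $|\ell-\nu|\le k$. Moving $k$ PEVs by $s$ in a common direction has $\nu$-gain at least
\[
-2k^2s-k^2s^2\ge-3ks\delta.
\]
If $k$ PEVs of $G$ had $p_i\le1/2$ at the state $v$, raising them would be an upward $\nu$-plan. Hence $k$ of them have $p_i>1/2$ and can be lowered. By (\ref{eq:local}), this plan works from any state that agrees with $v$ on $G$.

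\emph{Case $\delta<1$.} Here $k=1$. Fix a PEV $i$, take $G=\{i\}$, and put $\theta=s/r\le s\delta$. Write $p(S,h)$ for its mean power when $u_i=h$. We use only base loads in $[\nu-2,\nu+1]$, which is contained in $[0,H]$ since $H\ge16$.

Call a level $h$ \emph{low} if $p(\nu-2,h)\le1/2$, \emph{high} if $p(\nu+1,h)>1/2$, and \emph{regular} if it is neither. From a low level, the PEV can be raised by any $e\in[0,1/2]$ with $\ell\le\nu-3/2$. From a high level, it can be lowered by any such $e$ with $\ell\ge\nu+3/2$. Either move has $\nu$-gain at least $3e-e^2$.

At a regular level, scan $[\nu-2,\nu+1]$ in steps of $1/r$. This yields $S'$ with $p(S',h)>1/2\ge p(S'+1/r,h)$. Put
\[
\phi(h)=S'+\tfrac12-\nu\in[-\tfrac32,\tfrac32-\tfrac1r].
\]
We can step down by $\theta$ using $S'$, or up by $\theta$ using $S'+1/r$. The respective $\nu$-gains are at least
\begin{equation}
2\phi(h)\theta-\theta^2\quad\text{and}\quad-2(\phi(h)+1/r)\theta-\theta^2. \label{eq:steps}
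\end{equation}
Both are at least $-4\theta$, which gives property (c) for all the plans below.

Consider the levels $h_j=v_i+j\theta$ for $0\le j\le r$. Suppose first that all are regular. By (\ref{eq:steps}), the $\nu$-gains of the walk from $h_0$ up to $h_r$ and the walk from $h_r$ down to $h_0$ sum to at least
\[
2\theta\big(\phi(h_r)-\phi(h_0)\big)-2\theta-2r\theta^2\ge-10\theta .
\]
One of the two walks therefore has gain at least $-5s\delta$. By hypothesis it is not the upward walk. Take $b_i=v_i+s$.

Otherwise, let $v_i+e$ be the first of these levels that is not regular, where $0\le e\le s$. Walking up to it has gain at least $-4e$. If it were low, one more day could bring the PEV to $v_i+3s$, with total gain at least
\[
-4e+3(3s-e)-9s^2\ge2s-9s^2>0 .
\]
That would be an upward $\nu$-plan. So the level is high, and one more day brings the PEV to $v_i-s$, with total gain at least
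\[
-4e+3(s+e)-4s^2\ge2s-4s^2>0 .
\]
Take $b_i=v_i$. Again (\ref{eq:local}) makes the other coordinates irrelevant.

For the reverse statement, exchange up with down and low with high, and use the levels $v_i-j\theta$. No negative level is examined, because a regular level satisfies $h\ge p(\nu-2,h)>1/2$.
\end{IEEEproof}

Next we show that any set of PEVs can either be split with zero gain or be moved with a positive gain.

\begin{lemma}
\label{lem:split}
Let $\mu\in[H/2,3H/4]$, $|G|=m\ge2$ and $j=\lceil m/4\rceil$. From any state, there is a one-day plan of one of the following kinds.
\begin{enumerate}
\item It raises $j$ PEVs of $G$ by $s$ and lowers $j$ others by $s$, with $\mu$-gain zero.
\item It moves $j$ PEVs of $G$ by $s$ in a common direction, with $\mu$-gain at least $jsm/6$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Use $S=\mu-m/2$, which is nonnegative since $H\ge N$. Note that $j\le m/2$. If the $j$ smallest values $p_i$, $i\in G$, are at most $5/6$ and the $j$ largest are at least $1/6$, the first kind is available.

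If the $j$th smallest exceeds $5/6$, then more than $3m/4$ of the values do. Hence $\Sigma p>5m/8$ and $\ell>\mu+m/8$. Lowering $j$ of these PEVs has gain at least $js(m/4-js)\ge jsm/6$. The case where the $j$th largest is below $1/6$ is symmetric.
\end{IEEEproof}

\subsection{Profitable Excursions}

A state is \emph{reachable} if it arises from the initial state through days of the above form. Such a state satisfies $\Sigma u\le NQ/\tau=NH/X$. Hence its reference load
\[
\mu(u)=H/2+\kappa\,\Sigma u
\]
lies in $[H/2,3H/4]$.

An \emph{excursion} from $u$ is a sequence of $t\ge1$ actual days, slips included. Let $Y$ be the resulting change in $\Sigma u$. Let $V$ be the sum of $g_\mu+g'_\mu$ over these days, with $\mu=\mu(u)$ held fixed. The excursion is \emph{profitable} if
\begin{equation}
V+\kappa Y^2\ge\gamma t. \label{eq:profit}
\end{equation}

\begin{lemma}
\label{lem:exc}
From every reachable state there is a profitable excursion of at most $t_0$ days, where $t_0$ depends only on $N$, $T$, $H$ and $Q$.
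\end{lemma}
\begin{IEEEproof}
Fix a reachable $u$ and let $\mu=\mu(u)$. We examine several excursions from $u$, suppose that none of them is profitable, and reach a contradiction.

Each excursion consists of plans executed one after another. Every plan used is a one-day plan or a $(\mu\pm3\delta)$-plan. By (\ref{eq:par1}), both references $\mu\pm3\delta$ lie in the range of Lemma \ref{lem:barrier}. A plan of several days is \emph{abandoned} as soon as its PEV slips before the last day. All other plans are \emph{completed}. By (\ref{eq:local}), slips of other PEVs do not affect a plan.

Define the \emph{net value} of the executed part of a plan as its $\mu$-gain minus $2\gamma$ times its length. By (c), (\ref{eq:shift}) and (\ref{eq:par2}), an abandoned plan has net value at least
\[
-4s-6\delta s-s\delta/2>-2\ge-H/8.
\]
Half of the gain (\ref{eq:slip}) of the slip that ended it covers this loss. Thus, if an excursion has $F$ slips and its completed plans have total net value $\Lambda$, then $V-2\gamma t\ge\Lambda+HF/8$. Since it is not profitable,
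\begin{equation}
\gamma t+\kappa Y^2+HF/8+\Lambda<0. \label{eq:master}
\end{equation}

\emph{Step 1: There are barriers near $u$.}
Starting from $u$, execute upward $(\mu+3\delta)$-plans for as long as one exists. Let $R$ be the total displacement of the completed plans. Each has displacement at least $ks$. So (b), (\ref{eq:shift}) and (\ref{eq:par2}) give $\Lambda\ge-(5+6+\frac12)\delta R$. After each plan, (\ref{eq:master}) yields
\[
\kappa Y^2+HF/8<12\delta R .
\]
In particular, $F<96\delta R/H\le R/2$. A slip changes $\Sigma u$ by $1/2$, and an abandoned plan changes it by at most $s$. Hence $|Y|\ge R-F\ge R/2$. Using (\ref{eq:par1}), we obtain
\begin{equation}
R<48\delta/\kappa=192c_0wN,\qquad F<18432c_0^2N. \label{eq:RF}
\end{equation}
These bounds also hold if no plan was executed.

Each plan adds at least $s$ to $R$ or at least one to $F$. The process therefore stops, at a state $v$ to which Lemma \ref{lem:barrier} applies. The number of PEVs that slipped or were raised by at least $ws$ is at most $F+R/(ws)<N/8$. For every other PEV, the barrier satisfies
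\[
b_i-u_i\in\{0,s,\dots,ws\}.
\]

Start again from $u$, now with downward $(\mu-3\delta)$-plans. The same argument gives a barrier $a$ with $u_i-a_i\in\{0,s,\dots,ws\}$ for all but fewer than $N/8$ PEVs. These two runs serve only to define $a$ and $b$.

Call the plans that Lemma \ref{lem:barrier} provides at $a$ or $b$ \emph{return plans}. By (\ref{eq:shift}), a return plan has $\mu$-gain at least $-5ks\delta+6ks\delta=ks\delta$. If completed, it has net value at least $ks\delta/2$.

\emph{Step 2: Most PEVs start strictly between the barriers.}
If $2k-1$ PEVs had $b_i=u_i$, executing one return plan from $u$ would violate (\ref{eq:master}). The same holds for $a$. Let $K$ be the set of PEVs for which both $b_i-u_i$ and $u_i-a_i$ lie in $\{s,\dots,ws\}$. Then
\begin{equation}
|K|>3N/4-4(k-1). \label{eq:K}
\end{equation}

\emph{Step 3: Splitting drives PEVs to the barriers.}
Start once more from $u$. A PEV of $K$ is \emph{live} until it first slips. For $i\in K$, let $so_i$ be the total change made to its coordinate by completed plans, so that a live PEV is at $u_i+so_i$. The plans below keep each $o_i$ an integer with $a_i\le u_i+so_i\le b_i$. Hence the potential $W=\sum_{i\in K}o_i^2$, which starts at zero, never exceeds $Nw^2$.

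We claim that while $F<N/8$, there is a plan whose completion satisfies
\begin{equation}
\text{net value}+\alpha\,\Delta W\ge0. \label{eq:amort}
\end{equation}

If $2k-1$ live PEVs are on the barrier $b$, or $2k-1$ are on $a$, use a return plan. It has $\Delta W\ge-2wk$. Since $2wk\alpha=ks\delta/2$, (\ref{eq:amort}) holds.

Otherwise, by (\ref{eq:K}) and (\ref{eq:par2}), the number of live PEVs strictly between their barriers exceeds $5N/8-8(k-1)>N/2$. Their offsets $o_i$ take at most $2w-1$ values. By (\ref{eq:par1}), some $m\ge2$ of them, with $m>N/(4w)$, share an offset $o$, and $|o|\le w-1$. Apply Lemma \ref{lem:split} to this set.

A plan of the first kind has gain zero and $\Delta W=2j$. A plan of the second kind has gain at least $jsm/6$ and $\Delta W\ge j-2j(w-1)$. Moreover,
\[
2\alpha(w-1)\le sm/6.
\]
This is trivial for $w=1$. For $w\ge2$, it follows from $\delta\le c_0N/w^2\le m/3$. For either kind, the gain plus $\alpha\Delta W$ is therefore at least
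\[
\alpha j\ge\alpha N/(16w)\ge2\gamma,
\]
which proves the claim.

Execute such plans repeatedly. Summing (\ref{eq:amort}) gives $\Lambda\ge-\alpha Nw^2$. After each plan, (\ref{eq:master}) and (\ref{eq:par1}) give
\begin{equation}
\gamma t+HF/8<\alpha Nw^2\le c_0NH/24. \label{eq:end}
\end{equation}
Thus $F<N/8$ continues to hold, and the process never stops. But (\ref{eq:end}) also bounds $t$, a contradiction.

So one of the examined excursions is profitable. Until the first such excursion appears, (\ref{eq:RF}) and (\ref{eq:end}) bound the number of plans in each run in terms of the parameters alone. Each plan lasts at most $r+1$ days, which gives $t_0$.
\end{IEEEproof}

\subsection{Completion of the Proof}

Starting from the initial state, concatenate excursions given by Lemma \ref{lem:exc}. Let $\Psi(u)=H\,\Sigma u+\kappa(\Sigma u)^2$, which is bounded on reachable states. An excursion from $u$ to $u'$ has
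\[
\Psi(u')-\Psi(u)=2\mu(u)Y+\kappa Y^2 .
\]
By (\ref{eq:day}) and (\ref{eq:profit}), its total excess cost is at least
\[
\tau\big(V-2\mu(u)Y\big)\ge\tau\big(\gamma t-\Psi(u')+\Psi(u)\big).
\]
The $\Psi$ terms telescope, and an unfinished excursion contributes a bounded amount. Hence
\[
\liminf_{D\to\infty}E(D)\ge\gamma\tau/T\ge\gamma/7.
\]

Finally, $w\ge1$ and $w\ge\frac12\min\{(N/X)^{1/3},N/4\}$. Therefore
\[
\delta N\ge c_0NX,\qquad\delta^2\ge\frac{c_0^2}{64}\min\{N^{2/3}X^{4/3},N^2X^2\}.
\]
So $\gamma$ is at least an absolute constant times $\Gamma(X)$, and $\Gamma(X)\ge\Gamma(HT/Q)/49$. \hfill$\blacksquare$

\subsection{Extensions}

We now prove the extensions stated in Section \ref{sec:disc}. The base loads and plug-in times of one of our days are determined by $S$ and $G$. Revealing them in advance therefore preserves (\ref{eq:local}).

If only $0$-feasibility is required, omit Block 2, so that there are no slips. We may now also use idle days, with no base load, plug-ins or trips. Idle days can hold any reachable state forever. A budget on the long-run average queue thus still implies $\Sigma u\le NQ/\tau$ at reachable states, including the initial one. This is all that the proof uses.

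For a policy that remembers $MT$ slots, insert $M$ idle days before every day of the construction. This restores (\ref{eq:local}) and divides the bound by $M+1$.

\section{Proof of Theorem \ref{thm:tight}}
\label{app:tight}

The function $\Gamma$ is increasing, and $\Gamma(ax)\le a^2\Gamma(x)$ for $a\ge1$. With $C_i=0$, Theorem \ref{thm:upper} bounds the gap by $2\Gamma((T+1)/\beta)$ and every queue by $4\beta H+2T+1$. Every $\frac1{14}$-feasible input is $\varepsilon$-feasible, and every $\varepsilon$-feasible input is $0$-feasible.

If $\beta\ge T/H$, the queue bound is at most $7\beta H$. Theorem \ref{thm:lower} with $Q=7\beta H$ gives a gap of at least $c\,\Gamma(T/(7\beta))$. This proves the first part.

If $Q\ge5T$ and $\beta=Q/(8H)$, the queue bound is at most $Q$, and $(T+1)/\beta\le10HT/Q$. The gap is then at most $200\,\Gamma(HT/Q)$. Theorem \ref{thm:lower} gives the matching lower bound, which proves the second part. \hfill$\blacksquare$

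\end{document}
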